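# A Short Proof of the Bound on the Expected ℓ∞-norm of Stopped Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harvey, Liaw, and Portella proved an asymptotically optimal bound on $\mathrm E[\|X_\tau\|_\infty]/\mathrm E[\sqrt\tau]$, where the $n$ coordinates of $X$ are possibly dependent Brownian motions and $\tau$ is a stopping time. We obtain their bound, with the same constant, by integrating the exponential martingale inequality against $\mathrm d\theta/\theta^2$ and applying Jensen's inequality. This one argument covers Brownian motions, continuous local martingales, and discrete-time martingales. We also shorten the proof of their lower bound and prove their conjecture on asymmetric increments.

*Keywords:* Expected norm, Stopping times, Exponential martingales, Method of mixtures.
*2020 MSC:* 60G42, 60G44

## 1. Introduction

Consider a process $(X_t)_{t\ge0}$ in $\mathbb R^n$ whose coordinates $(X_{t,i})_{t\geq 0}$, for $i\in[n]:=\{1,\dots,n\}$, are standard Brownian motions with respect to a common filtration. The coordinates need not be independent. This note concerns the constant

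$$K_n:=\sup\frac{\mathrm E[\|X_\tau\|_\infty]}{\mathrm E[\sqrt\tau]},\tag{1}$$

where $X$ ranges over such processes and $\tau$ over stopping times with $0<\mathrm E[\sqrt\tau]<\infty$.

Davis [2] showed that $K_1=\lambda(0)\approx1.307$, where $\lambda$ is defined by inverting a confluent hypergeometric function (Definition 2.1). Prompted by a question in online learning, Harvey, Liaw, and Portella [5] proved that $K_n\le\lambda(n-1)\le3+\sqrt{2\ln n}$ in every dimension. We give a short proof of

$$K_n\le\lambda(n-1)\le\sqrt2+\sqrt{2\ln n},\qquad\forall n\ge1.\tag{2}$$

The proof in [5], the only earlier one we know of, follows Davis' method. It checks that a potential solves the backwards heat equation, applies Itô's formula, tunes the potential to majorize $\|x\|_\infty-\beta\sqrt t$, and localizes. The extension to other quadratic variations takes a second Itô computation. The extension to discrete time takes a discrete Itô formula and a two-point inequality imported from earlier work.

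Here all three results follow from one inequality for random variables, Theorem 2.4, whose proof consists of two Gaussian integrals and Jensen's inequality. To prove (2), the only thing we need to know about Brownian motion is that $\exp(\theta X_{t,i}-\theta^2t/2)$ is a martingale. The special function is the same as in [5], but it now arises as the value of an integral.

The ingredients are classical. Integrating exponential martingales over $\theta$ is the method of mixtures of Robbins and Siegmund [10]. Shepp [11] and Novikov [8] used powers of $\theta$ as weights to study square-root boundaries. The hypothesis of Theorem 2.4 is the "canonical assumption" of de la Peña, Klass, and Lai [3]. In online learning, Koolen and van Erven [6] subtract a constant from the exponential to allow an infinite mixing measure (see also Luo [7]), and Freund et al. [4] discuss mixtures as solutions of the backwards heat equation. Our use of Jensen's inequality is the textbook argument for the maximum of sub-Gaussian variables [1, §2.5], carried out under a tilted measure. Our contribution is the observation that these ideas, with the weight $\theta^{-2}$, give exactly the constant $\lambda(n-1)$.

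Section 2 proves (2) and extends it to all continuous local martingales. Section 3 treats discrete time. Section 4 recovers the lower bound of [5] and shows that (2) is within $\sqrt2$ of $K_n$ for every $n$. Section 5 contains two short numerical estimates and a proof of Conjecture 5.7 of [5].

## 2. Continuous-time Martingales

Throughout, we use the function

$$h(x):=\int_0^x(x-s)\,e^{s^2/2}\,\mathrm ds,\qquad\forall x\in\mathbb R.\tag{3}$$

We have $h(0)=h'(0)=0$ and $h''(x)=e^{x^2/2}$. Hence $h$ is even, convex, and strictly increasing on $[0,\infty)$, and $h(x)\ge x^2/2$.

**Definition 2.1.** For $\alpha\ge0$, we write $\lambda(\alpha)$ for the positive number with $h(\lambda(\alpha))=\alpha+1$.

In [5], $\lambda$ is defined by $-M_0(\lambda(\alpha)^2/2)=\alpha$, where $M_0(y):=e^y-\sqrt{\pi y}\,\operatorname{erfi}(\sqrt y)$ and $\operatorname{erfi}(y):=\frac2{\sqrt\pi}\int_0^ye^{s^2}\mathrm ds$. The two definitions agree, since

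$$h(x)=x\int_0^xe^{s^2/2}\,\mathrm ds-e^{x^2/2}+1=1-M_0(x^2/2).\tag{4}$$

The second inequality in (2) is the next lemma, whose one-line proof is in Section 5.

**Lemma 2.2.** For all $n\ge1$ we have $\lambda(n-1)\le\sqrt2+\sqrt{2\ln n}$.

For the first inequality we need two integrals against the measure

$$\mu(\mathrm d\theta):=\frac{\mathrm d\theta}{\sqrt{2\pi}\,\theta^2}\qquad\text{on }\mathbb R\setminus\{0\}.$$

**Lemma 2.3.** For all $v>0$ and $x\in\mathbb R$,

$$\int\big(1-e^{-\theta^2v^2/2}\big)\,\mu(\mathrm d\theta)=v\qquad\text{and}\qquad\int\big(\cosh(\theta x)-1\big)e^{-\theta^2v^2/2}\,\mu(\mathrm d\theta)=v\,h(x/v).$$

*Proof.* By rescaling $\theta$ and by symmetry, we may take $v=1$ and $x\ge0$. Integration by parts turns the first integral into $\frac1{\sqrt{2\pi}}\int e^{-\theta^2/2}\,\mathrm d\theta=1$. For the second, average the identity

$$\frac{\cosh(\theta x)-1}{\theta^2}=\int_0^x(x-s)\cosh(\theta s)\,\mathrm ds$$

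over a standard Gaussian $\theta$, for which $\cosh(\theta s)$ has mean $e^{s^2/2}$. □

The following theorem is the heart of the argument.

**Theorem 2.4.** Let $Y$ be a random vector in $\mathbb R^n$ and let $V\ge0$ be a random variable such that

$$\mathrm E\big[\exp(\theta Y_i-\theta^2V^2/2)\big]\le1,\qquad\forall\theta\in\mathbb R,\ \forall i\in[n].\tag{5}$$

Then $\mathrm E[\|Y\|_\infty]\le\lambda(n-1)\,\mathrm E[V]$.

*Proof.* We may assume $\mathrm E[V]<\infty$. We may also assume $V>0$, since (5) remains true for $V+\varepsilon$ and we can let $\varepsilon\downarrow0$ in the conclusion.

Average (5) over $\pm\theta$ and subtract $\mathrm E[e^{-\theta^2V^2/2}]$ from both sides to get

$$\mathrm E\big[(\cosh(\theta Y_i)-1)\,e^{-\theta^2V^2/2}\big]\le\mathrm E\big[1-e^{-\theta^2V^2/2}\big].$$

Now integrate against $\mu$. Both integrands are nonnegative, so Tonelli's theorem and Lemma 2.3 give

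$$\mathrm E[V\,h(Y_i/V)]\le\mathrm E[V].$$

In other words, $\mathrm E_Q[h(Y_i/V)]\le1$, where $Q$ is the probability measure with density $V/\mathrm E[V]$. In particular $Y_i/V$ is $Q$-integrable, because $h(x)\ge x^2/2$. Since $h$ is convex, even, and nonnegative, Jensen's inequality yields

$$h\left(\frac{\mathrm E[\|Y\|_\infty]}{\mathrm E[V]}\right)=h\left(\mathrm E_Q\left[\frac{\|Y\|_\infty}{V}\right]\right)\le\mathrm E_Q\left[h\left(\frac{\|Y\|_\infty}V\right)\right]\le\sum_{i=1}^n\mathrm E_Q\left[h\left(\frac{Y_i}V\right)\right]\le n.$$

The claim follows since $n=h(\lambda(n-1))$ and $h$ is strictly increasing on $[0,\infty)$. □

To verify (5) we use optional stopping in the following form [9, §II.3]. If $Z$ is a nonnegative supermartingale with $Z_0=1$, either right-continuous or in discrete time, then $\mathrm E[Z_\tau]\le1$ for every stopping time $\tau$. Together with Lemma 2.2, the next corollary establishes (2).

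**Corollary 2.5.** Let $X$ be as in (1), and let $\tau$ be a finite stopping time. Then

$$\mathrm E[\|X_\tau\|_\infty]\le\lambda(n-1)\,\mathrm E[\sqrt\tau].$$

*Proof.* For each $\theta$ and $i$, the process $\exp(\theta X_{t,i}-\theta^2t/2)$ is a positive martingale starting at $1$. So (5) holds with $Y=X_\tau$ and $V=\sqrt\tau$. □

The same proof handles arbitrary quadratic variations.

**Corollary 2.6.** Let $X$ be a continuous local martingale in $\mathbb R^n$ with $X_0=0$, and let $\tau$ be a finite stopping time. Then

$$\mathrm E[\|X_\tau\|_\infty]\le\lambda(n-1)\,\mathrm E\Big[\max_{i\in[n]}\sqrt{[X_i]_\tau}\Big].$$

*Proof.* The process $\exp(\theta X_{t,i}-\theta^2[X_i]_t/2)$ is a positive local martingale [9, Proposition IV.3.4], and hence a supermartingale. So (5) holds with $Y=X_\tau$ and $V=\max_i\sqrt{[X_i]_\tau}$. □

One may allow $\tau=\infty$ here whenever the right-hand side is finite, since $X_{t\wedge\tau}$ then converges almost surely and the proof is unchanged.

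Corollary 2.7 of [5] assumes that $[X_i]_t=\int_0^tf_i(s)^2\,\mathrm ds$ and has $\sigma_\tau:=\int_0^\tau\max_if_i(s)^2\,\mathrm ds$ in place of $\max_i[X_i]_\tau$. Its authors ask whether $\sigma_\tau$ is the right quantity. We always have $\max_i[X_i]_\tau\le\sigma_\tau$, so Corollary 2.6 implies their result. The two quantities differ by a factor of $n$ when the coordinates move one at a time and accumulate equal quadratic variation.

## 3. Discrete-time Martingales

In discrete time, (5) comes from Hoeffding's lemma [1, Lemma 2.2]. It states that if $\xi$ has mean zero and takes values in an interval of length $2$, then

$$\mathrm E[e^{\theta\xi}]\le e^{\theta^2/2},\qquad\forall\theta\in\mathbb R.\tag{6}$$

**Corollary 3.1.** Let $(S_t)_{t=0}^\infty$ be an $\mathbb R^n$-valued martingale starting at $0$. Suppose that, conditionally on the past, each increment $S_{t,i}-S_{t-1,i}$ lies in an interval of length $2$. Then every finite stopping time $\tau$ satisfies

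$$\mathrm E[\|S_\tau\|_\infty]\le\lambda(n-1)\,\mathrm E[\sqrt\tau].$$

*Proof.* Applying (6) conditionally shows that $\exp(\theta S_{t,i}-\theta^2t/2)$ is a supermartingale. So (5) holds with $Y=S_\tau$ and $V=\sqrt\tau$. □

The case where every interval is $[-1,1]$ is Corollary 3.4 of [5]. The extension to intervals not centered at $0$ was conjectured there.

## 4. Lower Bound on $K_n$

Write $(a)_k:=a(a+1)\cdots(a+k-1)$, and let $M(a,b,y):=\sum_{k\ge0}\frac{(a)_k}{(b)_k}\frac{y^k}{k!}$ be Kummer's confluent hypergeometric function. Fix $n\geq 1$ and set

$$g(x):=M\Big(-\frac1{2n},\frac12,\frac{x^2}2\Big).$$

Kummer's equation $yM''+(b-y)M'-aM=0$ becomes

$$g''(x)-xg'(x)+g(x)/n=0.\tag{7}$$

The following lemma is proved in Section 5.

**Lemma 4.1.** The function $g$ has a unique positive root $c_n$, and $c_n\ge\sqrt{2\ln(n+1)}$.

The next result is Theorem 4.1 of [5], where the lower bound is credited to a suggestion of Perkins. We use the same stopping time. Its integrability is deduced in [5] from tail estimates for exit times, and here from a product of martingales.

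**Theorem 4.2.** For every $n\ge1$ we have $K_n\ge c_n$, even if (1) is restricted to independent coordinates.

*Proof.* Let $B$ be a standard $n$-dimensional Brownian motion and fix $0<c<c_n$. Define

$$\tau:=\inf\{t\geq 0:\|B_t\|_\infty=c\sqrt{1+t}\}\qquad\text{and}\qquad m:=\min_{|x|\le c}g(x)>0.$$

By (7), the function $u(t,x):=(1+t)^{1/(2n)}g(x/\sqrt{1+t})$ satisfies $\partial_tu+\frac12\partial_{xx}u=0$. The coordinates of $B$ are independent, so Itô's formula shows that $U_t:=\prod_{i=1}^nu(t,B_{t,i})$ is a local martingale, with $U_0=1$.

For $t\le\tau$ we have $U_t\ge m^n\sqrt{1+t}$. Thus $(U_{t\wedge\tau})_{t\ge0}$ is positive, hence a supermartingale, and

$$m^n\,\mathrm E\big[\sqrt{1+t\wedge\tau}\big]\le\mathrm E[U_{t\wedge\tau}]\le1.$$

Letting $t\to\infty$ gives $\mathrm E[\sqrt{1+\tau}]<\infty$. Since $\tau>0$, it is admissible in (1), and $\mathrm E[\|B_\tau\|_\infty]=c\,\mathrm E[\sqrt{1+\tau}]\ge c\,\mathrm E[\sqrt\tau]$. Now let $c\uparrow c_n$. □

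Altogether, for every $n\ge1$,

$$\sqrt{2\ln(n+1)}\le c_n\le K_n\le\lambda(n-1)\le\sqrt2+\sqrt{2\ln n}.$$

In particular, $c_n$, $K_n$, and $\lambda(n-1)$ are all asymptotic to $\sqrt{2\ln n}$. The inequalities $c_n>\sqrt{2\ln n}$ and $\lambda(n-1)-c_n\le3$, obtained in [5] for large $n$, therefore hold for all $n$, with $\sqrt2$ in place of $3$.

## 5. Inequalities for the Confluent Hypergeometric Function

We begin with the two deferred estimates.

*Proof of Lemma 2.2.* Let $a:=\sqrt{2\ln n}$. Keeping only $s\ge a$ in (3) gives

$$h(a+\sqrt2)\ge e^{a^2/2}\int_a^{a+\sqrt2}(a+\sqrt2-s)\,\mathrm ds=n=h(\lambda(n-1)).\qquad\square$$

*Proof of Lemma 4.1.* The series for $g$ reads

$$g(x)=1-\frac1n\sum_{k\ge1}\frac{(1-\frac1{2n})_{k-1}}{(\frac32)_{k-1}}\cdot\frac{(x^2/2)^k}{k!}.$$

The first fraction in each summand lies in $(0,1]$. Hence $g$ decreases strictly from $1$ to $-\infty$ on $[0,\infty)$, and its root satisfies $0=g(c_n)\ge1-(e^{c_n^2/2}-1)/n$. This rearranges to the claim. □

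Finally, Conjecture 5.7 of [5] proposes a two-point inequality as a route to asymmetric increments. Corollary 3.1 did not need it, but it too follows from Lemma 2.3.

**Proposition 5.1.** If $0\le q\le2$, $0\le z<1$, and $w\in\mathbb R$, then

$$\Big(1-\frac q2\Big)M_0\Big(\frac{(w+zq)^2}2\Big)+\frac q2\,M_0\Big(\frac{(w+z(q-2))^2}2\Big)\ge\sqrt{1-z^2}\,M_0\Big(\frac{w^2}{2(1-z^2)}\Big).$$

*Proof.* Subtracting the two identities of Lemma 2.3 and using (4), we get

$$v\,M_0\Big(\frac{x^2}{2v^2}\Big)=\int\big(1-\cosh(\theta x)\,e^{-\theta^2v^2/2}\big)\,\mu(\mathrm d\theta).\tag{8}$$

Let $\xi$ equal $q$ with probability $1-q/2$ and $q-2$ otherwise. It has mean zero, so (6) gives $\mathrm E[\cosh(\theta(w+z\xi))]\le\cosh(\theta w)\,e^{\theta^2z^2/2}$. Applying (8) first with $v=1$ and then with $v=\sqrt{1-z^2}$, we conclude that

$$\mathrm E\Big[M_0\Big(\frac{(w+z\xi)^2}2\Big)\Big]\ge\int\big(1-\cosh(\theta w)\,e^{-\theta^2(1-z^2)/2}\big)\,\mu(\mathrm d\theta)=\sqrt{1-z^2}\,M_0\Big(\frac{w^2}{2(1-z^2)}\Big).\qquad\square$$
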